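# On local backfitting equations in multiparameter models: the role of orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Claeskens and Aerts (2000) state that local polynomial backfitting in a multiparameter model gives each curve the usual bias and sandwich variance at its own bandwidth. This is false in general: both formulae fail in a bivariate normal location model. For a diagonal information matrix we give an elementary proof of both, under explicit smoothness, moment and bandwidth conditions, for the solution near the true curves. For any nonsingular information matrix, the same proof yields both formulae after an explicit adjustment of the estimating function. The adjustment requires the matrix to be a known smooth function of the parameters, or else smooth enough to be estimated along with them.

*Keywords:* Backfitting, Estimating equations, Local polynomial estimators, Multiparameter models, Orthogonality.

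## 1 Introduction

When several parameters of a response distribution vary with one covariate, their curves seldom need the same amount of smoothing. Aerts and Claeskens (1997) and Carroll, Ruppert and Welsh (1998) studied local polynomial estimation with a common bandwidth. Claeskens and Aerts (2000), henceforth CA, proposed backfitting equations with one bandwidth per curve. Their main result, Theorem 2 of that paper, gives for each curve a leading bias and variance free of the other bandwidths.

The proof in CA is one sentence. It observes that an equation for one curve has derivative $O\{1/(nh)\}$ with respect to each fitted value of another curve, and neglects these derivatives. However, a smoothing window contains of order $nh$ fitted values, so their joint effect need not be small. We know of no later proof or correction.

The theorem cannot be proved in its stated generality, because it is false. Section 2 gives the equations and two examples. Section 3 proves the theorem, for the original equations, when the information matrix is diagonal. Section 4 gives a counterexample, and then recovers the formulae for smooth nonsingular information matrices by adjusting the estimating function. CA do not list their regularity conditions; ours are (A1)–(A4) below. Our results concern the exact conditional moments of the solution near the true curves, at interior and boundary points.

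The proof rests on one identity. Up to small terms, the derivative of the system is $I+G+H$, where $G$ is the mean coupling between the curves and $H$ is its random fluctuation. The matrix $H$ need not be small. But $H(G+H)$ is small, and
$$(I-H)(I+G+H)=I+G-H(G+H).$$
After multiplying the equations by $I-H$, the contraction principle gives existence, local uniqueness and the expansion together. The only probabilistic results needed are Burkholder's inequality and the $n^{-1/2}$ rate of the empirical distribution function.

This device is borrowed from the theory of quadrature methods for integral equations (Brakhage, 1960; Anselone and Moore, 1964). The weight calculations are standard; see Ruppert and Wand (1994). The closest backfitting analyses concern curves with different covariates. Opsomer and Ruppert (1997) approximate the inverse backfitting matrix entry by entry, and Yu, Park and Mammen (2008) combine Hilbert space projections with the Newton–Kantorovich theorem. Our fixed point step is an elementary relative of the latter theorem, but we need neither entrywise inversion nor projections.

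Removing nuisance effects by orthogonality goes back to Neyman (1959). Fan and Yao (1998) proved a result of this kind for variance functions. Fan and Zhang (1999) handled unequal smoothness in varying coefficient models by a two-step method. Treating a Jacobian or its inverse as a further nuisance parameter, as in Section 4.2, is also a known idea; see, e.g., Bonhomme, Jochmans, Newey and Weidner (2026).

## 2 Estimating equations and examples

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ is scalar and $Y$ may be a vector. The curves $\theta=(\theta_1,\dots,\theta_\kappa)^T$ satisfy $E[\psi(Y;\theta(x))\mid X=x]=0$ for a given function $\psi(y;t)$ with $\kappa$ components. Write $\dot\psi$ for its Jacobian in $t$, and put
$$J(x)=E[\dot\psi(Y;\theta(x))\mid X=x],\qquad \Omega(x)=\operatorname{Var}[\psi(Y;\theta(x))\mid X=x],\qquad V=J^{-1}\Omega J^{-T}.$$
We call $J$ the information matrix, and the model *orthogonal* if $J(x)$ is diagonal for all $x$.

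Fix an odd degree $p$, a kernel $K$ and bandwidths $h_1,\dots,h_\kappa$. Let $v(z)=(1,z,\dots,z^p)^T$. Whenever a curve $k$ and a design point $x=X_l$ are fixed, write $z_i=(X_i-x)/h_k$. The backfitting equations are
$$\sum_{i=1}^n K(z_i)\,v(z_i)\,\psi_k(Y_i;t_i^{kl})=0,\qquad k=1,\dots,\kappa,\quad l=1,\dots,n. \tag{1}$$
Coordinate $k$ of $t_i^{kl}$ is $\sum_{j=0}^p\beta_{kj}(X_l)(X_i-X_l)^j$, and each coordinate $s\ne k$ is $\beta_{s0}(X_i)$. The estimator is $\hat\theta_k(X_l)=\hat\beta_{k0}(X_l)$. For $\kappa=2$ this is system (4) of CA with its rows rescaled.

Define
$$\mathcal R=\{z:x+h_kz\in[0,1]\},\qquad N=\int_{\mathcal R}vv^TK,\qquad K_{0p}(z)=(1,0,\dots,0)N^{-1}v(z)K(z).$$
With $f$ the density of $X$ on $[0,1]$, Theorem 2 of CA asserts that at $x=X_l$
$$E[\hat\theta_k(x)-\theta_k(x)\mid X_1,\dots,X_n]=h_k^{p+1}\frac{\theta_k^{(p+1)}(x)}{(p+1)!}\int_{\mathcal R}z^{p+1}K_{0p}(z)\,dz+O_P(h_k^{p+2}), \tag{2}$$
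$$\operatorname{Var}[\hat\theta_k(x)\mid X_1,\dots,X_n]=\frac{V_{kk}(x)}{nh_kf(x)}\int_{\mathcal R}K_{0p}^2(z)\,dz+o_P\Big(\frac1{nh_k}\Big). \tag{3}$$
CA omit the transpose in $V$, which is immaterial for symmetric $J$. We denote the leading term of (2) by $B_k(x)$.

**Example 1: Normal mean and variance**

The scores are $\psi_1=(y-t_1)/t_2$ and $\psi_2=\{(y-t_1)^2-t_2\}/(2t_2^2)$. The cross derivative $-(y-t_1)/t_2^2$ has mean zero, so the model is orthogonal. Its absolute value has positive mean, however. Even here, bounding the cross derivatives one at a time does not show that their joint effect is negligible.

**Example 2: Two correlated responses**

Given $X$, let $Y$ be bivariate normal with mean $\theta(X)$ and known precision matrix
$$Q=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad 0<|\rho|<1.$$
The score is $\psi=Q(y-t)$, so $J=-Q$, $\Omega=Q$ and $V=Q^{-1}$. This model is not orthogonal.

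## 3 Orthogonal models

Write $\underline h=\min_kh_k$ and $\bar h=\max_kh_k$. Vectors carry the maximum norm $\|\cdot\|$, matrices the induced norm, and $\|\cdot\|_q$ is the $L^q$ norm. We use the following conditions.

**(A1)** $X$ has support $[0,1]$, on which $f$ is positive and Lipschitz. The kernel is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.

**(A2)** $\theta$ has $p+2$ continuous derivatives on $[0,1]$. The matrix $J(x)$ is nonsingular for all $x$, and its diagonal entries are Lipschitz.

**(A3)** For some $0<\gamma<1/2$,
$$\bar h=O(n^{-\gamma}),\qquad \frac{n^{2\gamma}}{n\underline h}+\bar h^{2p+2}=O(\underline h^{p+2}).$$

**(A4)** For some $r_0>0$, $\psi(Y;t)$ is twice continuously differentiable on $\|t-\theta(X)\|\le r_0$. There $\psi$ and its first and second derivatives are bounded by a variable $L=L(X,Y)\ge1$ with $\sup_xE[L^{2q}\mid X=x]<\infty$, where $q=3/\gamma$.

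Condition (A3) makes the squared estimation error fit into the remainder of (2). It covers $h_k=c_kn^{-a}$ for every $0<a<1/(p+3)$, including the optimal rate $a=1/(2p+3)$. It also allows bandwidths of different orders.

Nonlinear equations can have several roots or none, so the estimator must be specified before it has moments. Let $u=(u_{kl})$ collect the scaled errors, where $u_{kl}\in\mathbb R^{p+1}$ has entries
$$u_{klj}=h_k^j\{\beta_{kj}(X_l)-\theta_k^{(j)}(X_l)/j!\},\qquad j=0,\dots,p.$$
Fix a sufficiently small $r>0$, not depending on $n$. If (1) has exactly one solution with $\|u\|\le r$, that solution defines $\hat\theta$. Otherwise $\hat\theta$ may take any values bounded by a fixed constant.

We allow $J$ to be triangular, since this costs one line and is used in Section 4.2.

**Theorem 1** *Assume (A1)–(A4), and let $J(x)$ be lower triangular for all $x$. With probability tending to one, (1) has exactly one solution with $\|u\|\le r$. If $J_{ks}\equiv0$ for all $s\ne k$ and $V_{kk}$ is continuous, then (2) and (3) hold for this $k$, uniformly in $l$. In particular, they hold for every curve of an orthogonal model with continuous $V$.*

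**Proof.** Put
$$\sigma=n^\gamma(n\underline h)^{-1/2},\qquad \delta=\sigma+\bar h^{p+1}.$$
By (A3), $\delta^2=O(\underline h^{p+2})$, and so $nh_k\sigma^2\delta^2=O(n^{2\gamma}\bar h^{p+2})\to0$. Thus
$$\delta^2=O(h_k^{p+2}),\qquad \sigma^2\delta^2=o\{1/(nh_k)\}. \tag{4}$$

The empirical distribution function of the $X_i$ is uniformly within $O_P(n^{-1/2})$ of the true one (Dvoretzky, Kiefer and Wolfowitz, 1956). Since (A3) gives $n\underline h^4\to\infty$, this distance is at most $\underline h^2$ with probability tending to one. Fix such a design, with $n$ large. All expectations and probabilities below are conditional on it. Constants are uniform over such designs and over all indices.

*Step 1: The weights.* If $a$ is Lipschitz and $g$ has bounded variation and bounded support, then
$$\frac1{nh_k}\sum_ia(X_i)g(z_i)=a(x)f(x)\int_{\mathcal R}g+O(h_k). \tag{5}$$
Indeed, by integration by parts, replacing the empirical distribution by the true one costs $O(\underline h^2/h_k)$. Replacing $af$ by its value at $x$ then costs $O(h_k)$. In particular, $O(nh_k)$ design points lie within $2h_k$ of $x$, and
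$$A:=\frac1{nh_k}\sum_iJ_{kk}(X_i)K(z_i)v(z_i)v(z_i)^T=J_{kk}(x)f(x)N+O(h_k).$$
The matrix $N^{-1}$ is bounded, because $\mathcal R$ contains $[0,1]$ or $[-1,0]$. The entry $J_{kk}$ is bounded away from zero, because it is continuous and $J$ is triangular and nonsingular. Hence $A^{-1}$ is bounded.

Define
$$W_i^{kl}=(nh_k)^{-1}J_{kk}(X_i)K(z_i)A^{-1}v(z_i),$$
with first coordinate $w_i^{kl}$. These weights vanish outside the window $|z_i|\le1$, and weighted sums are always restricted to that window. There
$$\sum_iW_i^{kl}v(z_i)^T=I,\qquad \|W_i^{kl}\|\le\frac C{nh_k},\qquad w_i^{kl}=\frac{K_{0p}(z_i)+O(h_k)}{nh_kf(x)}. \tag{6}$$
The remainder of the degree $p$ Taylor expansion of $\theta_k(X_i)$ about $x$ is
$$R_i^{kl}=(h_kz_i)^{p+1}\theta_k^{(p+1)}(x)/(p+1)!+O(h_k^{p+2}).$$
So (5) and (6) give
$$\sum_iw_i^{kl}R_i^{kl}=B_k(x)+O(h_k^{p+2}),\qquad \sum_i(w_i^{kl})^2=\frac{\int_{\mathcal R}K_{0p}^2+O(h_k)}{nh_kf(x)}. \tag{7}$$

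*Step 2: The derivative.* Put $\phi_{ki}(d)=\psi_k(Y_i;\theta(X_i)+d)/J_{kk}(X_i)$. Then (1) is equivalent to $F(u)=0$, where
$$F_{kl}(u)=\sum_iW_i^{kl}\phi_{ki}\{d_i^{kl}(u)\}.$$
Coordinate $k$ of $d_i^{kl}(u)$ is $v(z_i)^Tu_{kl}-R_i^{kl}$, and coordinate $s\ne k$ is $u_{si0}$. Condition (A4) applies to these arguments whenever $\|u\|\le r_0/(2p+2)$.

Let $L_i=L(X_i,Y_i)$. Split $\partial_s\phi_{ki}(0)=g_{ksi}+\eta_{ksi}$ into its mean $g_{ksi}=J_{ks}(X_i)/J_{kk}(X_i)$ and a centred part with $|\eta_{ksi}|\le CL_i$. Define square matrices $G$, $H$ and $\Delta$ by
$$(Gu)_{kl}=\sum_{s\ne k}\sum_iW_i^{kl}g_{ksi}u_{si0},\qquad (Hu)_{kl}=\sum_{s\ne k}\sum_iW_i^{kl}\eta_{ksi}u_{si0},$$
$$(\Delta u)_{kl}=\sum_iW_i^{kl}\eta_{kki}v(z_i)^Tu_{kl}.$$
Put $M=I+G$, $\Lambda=\max_{k,l}\sum_i\|W_i^{kl}\|L_i$ and $\bar F=EF$. We have $g_{kki}=1$ and $|\partial_s\phi_{ki}(d)-\partial_s\phi_{ki}(0)|\le CL_i\|d\|$. Differentiating term by term and using (6),
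$$F'(u)=M+H+\Delta+O\{\Lambda(\delta+\|u\|)\},\qquad \bar F'(u)=M+O(\delta+\|u\|). \tag{8}$$
Also $\|G\|\le C$, and $G^\kappa=0$ by triangularity. Hence $\|M^{-1}\|\le C$.

*Step 3: The mean equations.* We use the following form of the contraction principle twice. Suppose that $\Phi$ is continuously differentiable on the ball $\|u\|\le r$, and that
$$\|\Phi'(u)-M\|\le C(\delta+\|u\|),\qquad \|u_0\|+\|\Phi(u_0)\|\le C\delta .$$
Then, for small $r$ and large $n$, $\Phi$ has exactly one zero $u_*$ in the ball, and
$$\|u_*\|=O(\delta),\qquad M(u_*-u_0)=-\Phi(u_0)+O(\delta\|\Phi(u_0)\|). \tag{9}$$
To see this, note that $T(u)=u-M^{-1}\Phi(u)$ has $\|T'\|\le1/2$ on the ball. It maps the ball into itself, since
$$\|T(u)\|\le\|T(u_0)\|+\|u-u_0\|/2\le r/2+O(\delta).$$
Its unique fixed point satisfies $\|u_*-u_0\|\le2\|M^{-1}\Phi(u_0)\|$. Integrating $\Phi'=M+O(\delta)$ along the segment from $u_0$ to $u_*$ gives (9).

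By Taylor's formula, $\bar F_{kl}(0)=-\sum_iW_i^{kl}R_i^{kl}+O(\delta^2)$. Taking $\Phi=\bar F$ and $u_0=0$, we obtain a nonrandom zero $\bar u$ of $\bar F$ with
$$\|\bar u\|=O(\delta),\qquad (M\bar u)_{kl}=\sum_iW_i^{kl}R_i^{kl}+O(\delta^2). \tag{10}$$
Put $\xi=F(\bar u)$. Since $E\xi=0$, we may write $\xi_{kl}=\sum_iW_i^{kl}\varepsilon_i^{kl}$, where $\varepsilon_i^{kl}$ is $\phi_{ki}\{d_i^{kl}(\bar u)\}$ minus its mean. This is a centred function of $Y_i$ alone, bounded by $CL_i$.

*Step 4: The random terms.* We claim that, outside an event of probability $O(n^{-2})$,
$$\Lambda+\|H\|\le C,\qquad \|\xi\|+\|\Delta\|+\|H(G+H)\|\le C\sigma,\qquad \|H\xi\|\le C\sigma^2. \tag{11}$$
For martingale differences $D_i$ and $q\ge2$, the square function inequality (Burkholder, 1973) and Minkowski's inequality give
$$\Big\|\sum_iD_i\Big\|_q\le C_q\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_q\le C_q\Big(\sum_i\|D_i\|_q^2\Big)^{1/2}. \tag{12}$$
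By (6) and (12), the entries of $\xi$ and $\Delta$, and the sums $\sum_i\|W_i^{kl}\|(L_i-EL_i)$, all have $L^q$ norm $O\{(n\underline h)^{-1/2}\}$. Moreover $\sum_i\|W_i^{kl}\|EL_i\le C$ and $\|H\|\le C\Lambda$.

For the two products, fix $k$, $l$, $s\ne k$ and a coordinate of the weight vector. Let $c_{ij}$ be that coordinate of $W_i^{kl}w_j^{si}$, and put
$$U_s=\sum_jL_j\Big|\sum_ic_{ij}\eta_{ksi}\Big|,\qquad Z_s=\sum_{i,j}c_{ij}\eta_{ksi}\varepsilon_j^{si}.$$
The corresponding absolute row sum of $H(G+H)$ is at most $C\sum_{s\ne k}U_s$. The corresponding entry of $H\xi$ is $\sum_{s\ne k}Z_s$.

Let $m=n\min(h_k,h_s)$ and $m'=n\max(h_k,h_s)$. The array $(c_{ij})$ has $O(m')$ nonzero columns. Each contains $O(m)$ nonzero entries, of size $O\{1/(mm')\}$. Therefore
$$\sum_j\Big(\sum_ic_{ij}^2\Big)^{1/2}\le\frac C{\sqrt m},\qquad \sum_j|c_{jj}|+\Big(\sum_{i,j}c_{ij}^2\Big)^{1/2}\le\frac Cm .$$
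The Cauchy–Schwarz inequality and (12) with exponent $2q$ now give $\|U_s\|_q\le C/\sqrt m$.

The diagonal part of $Z_s$ has $L^q$ norm at most $C\sum_j|c_{jj}|$. The part with $i<j$ is the sum of the martingale differences $D_j=\sum_{i<j}c_{ij}\eta_{ksi}\varepsilon_j^{si}$. Given $Y_j$, the terms of $D_j$ are independent and centred. Two applications of (12) therefore bound this part by $C(\sum c_{ij}^2)^{1/2}$. The part with $i>j$ is treated in the same way, with the indices interchanged. Hence $\|Z_s\|_q\le C/m$.

By Markov's inequality, each $|Z_s|$ exceeds $\sigma^2$ with probability $O(n^{-\gamma q})=O(n^{-3})$. Each of the other variables just bounded in $L^q$ exceeds $\sigma$ in absolute value with probability $O(n^{-3})$. There are $O(n)$ variables in all, so (11) follows.

*Step 5: The observed equations.* Suppose (11) holds, and put $\Phi=(I-H)F$. By (8),
$$\Phi'(u)=M-H(G+H)+O(\delta+\|u\|)=M+O(\delta+\|u\|).$$
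In particular $(I-H)F'(0)$ is invertible. So $I-H$ is invertible, and $\Phi$ and $F$ have the same zeros. Furthermore $\Phi(\bar u)=\xi-H\xi=\xi+O(\sigma^2)$. Applying (9) with $u_0=\bar u$ shows that $F$ has exactly one zero $\hat u$ in the ball, and that
$$M(\hat u-\bar u)=-\xi+O(\sigma\delta). \tag{13}$$

*Step 6: The moments.* Let $J_{ks}\equiv0$ for $s\ne k$. Then $(Mu)_{kl}=u_{kl}$ for all $u$, and $V_{kk}=\Omega_{kk}/J_{kk}^2$. Define $\zeta$ by
$$\hat\theta_k(x)-\theta_k(x)=\bar u_{kl0}-\xi_{kl0}+\zeta .$$
When (11) holds, $|\zeta|\le C\sigma\delta$ by (13). In all cases $\zeta^2\le C(1+\xi_{kl0}^4)$, because $\hat\theta$ is bounded. Thus
$$E\zeta^2\le C\{\sigma^2\delta^2+n^{-2}+(n\underline h)^{-2}\}\le C\sigma^2\delta^2 .$$
Since $E\xi=0$, equations (4), (7) and (10) give (2). Finally, $\|d_i^{kl}(\bar u)\|=O(\delta)$, so
$$\operatorname{Var}(\xi_{kl0})=\sum_i(w_i^{kl})^2\{V_{kk}(X_i)+O(\delta)\}.$$
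By (7) and the continuity of $V_{kk}$, this equals the right side of (3). By (4) and the Cauchy–Schwarz inequality, adding $\zeta$ changes the variance by $o\{1/(nh_k)\}$. □

**Remark 1.** Triangularity was used only to ensure that the diagonal entries of $J$ do not vanish and that $M^{-1}$ is bounded. Whenever these two properties hold, Step 6 applied to $(M\hat u)_{kl0}$ shows that the right side of (2) is the conditional mean of
$$\hat\theta_k(x)-\theta_k(x)+\sum_{s\ne k}\sum_iw_i^{kl}\frac{J_{ks}(X_i)}{J_{kk}(X_i)}\{\hat\theta_s(X_i)-\theta_s(X_i)\}.$$
The double sum is the term neglected in CA. The weights $w_i^{kl}$ add up to one, so it carries over the bias of the other curves.

## 4 General multiparameter models

### 4.1 The original equations

In Example 2, take $X$ uniform on $[0,1]$ and
$$\theta_1(x)=0,\quad \theta_2(x)=x^2,\quad p=1,\quad K(z)=(1-|z|)_+,\quad h_1=h_2=h=n^{-1/5}.$$
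This is a correctly specified likelihood model satisfying (A1)–(A4). For $\hat\theta_1$ at interior points, (2) predicts a bias of $O_P(h^3)$, and (3) predicts that $nh$ times the variance tends to $\int K^2/(1-\rho^2)$.

**Theorem 2** *In this model, fix $\rho\ne0$ with $|\rho|$ sufficiently small. With probability tending to one, (1) has exactly one solution. For this solution, uniformly over $X_l\in[1/4,3/4]$ and in probability,*
$$h^{-2}E[\hat\theta_1(X_l)-\theta_1(X_l)\mid X_1,\dots,X_n]\to-\frac{\rho}{6(1-\rho^2)},$$
$$nh\operatorname{Var}[\hat\theta_1(X_l)\mid X_1,\dots,X_n]\to v_\rho<\frac{\int K^2}{1-\rho^2}.$$
*Thus both (2) and (3) fail.*

**Proof.** Fix a design as in the proof of Theorem 1. Step 1 applies because $J_{kk}=-1$. The matrix $S=(w_i^{1l})_{l,i}$ is the ordinary local linear smoother. Its rows add up to one, and $\|S\|\le C_0$ with $C_0$ free of $\rho$. Let $0<|\rho|<1/C_0$.

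Let $e_k$, $\epsilon_k$ and $\theta_2$ denote the vectors of values $\hat\theta_k(X_i)-\theta_k(X_i)$, $\psi_k(Y_i;\theta(X_i))$ and $\theta_2(X_i)$. Put $b=(S-I)\theta_2$. After the slopes are eliminated, (1) reads
$$e_1+\rho Se_2=S\epsilon_1,\qquad e_2+\rho Se_1=S\epsilon_2+b .$$
Since $\|\rho S\|<1$, this system has exactly one solution, and
$$e_1=P(\epsilon_1-\rho S\epsilon_2-\rho b),\qquad P=\sum_{m\ge0}\rho^{2m}S^{2m+1}.$$

By (7), $\|b\|=O(h^2)$, and $b_i=h^2/6+O(h^3)$ for $X_i\in[h,1-h]$. The matrix $S^a$ links only points at distance at most $ah$. Hence $h^{-2}(S^ab)_l\to1/6$ for each fixed $a$. These terms are bounded by $CC_0^a$, so the series may be summed in the limit. This gives the bias.

Each $\epsilon_k$ has covariance $I$, and their cross covariance is $\rho I$. Thus
$$\operatorname{Var}(e_1)=P\{I-\rho^2(S+S^T)+\rho^2SS^T\}P^T .$$
For fixed $a\ge1$, induction using (5) and (6) gives $nh(S^a)_{li}=K^{*a}(z_i)+O(h)$, where $K^{*a}$ is the $a$-fold convolution. The entry is zero if $|z_i|>a$. By (5) and Plancherel's identity, for fixed $a,a'\ge1$,
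$$nh\{S^a(S^{a'})^T\}_{ll}\to\int K^{*a}K^{*a'}=\frac1{2\pi}\int\tau^{a+a'}d\omega,\qquad \tau(\omega)=\Big\{\frac{\sin(\omega/2)}{\omega/2}\Big\}^2 .$$
The left side is bounded by $CC_0^{a+a'}$, so we may again sum the series:
$$v_\rho=\frac1{2\pi}\int\frac{\tau^2(1-2\rho^2\tau+\rho^2\tau^2)}{(1-\rho^2\tau^2)^2}\,d\omega .$$
Since $0<\tau<1$ almost everywhere,
$$v_\rho\le\frac1{2\pi}\int\frac{\tau^2}{1-\rho^2\tau^2}\,d\omega<\frac1{2\pi}\int\frac{\tau^2}{1-\rho^2}\,d\omega=\frac{\int K^2}{1-\rho^2}.\qquad\square$$

**Remark 2.** The equations here are linear, the curves are polynomials, the bandwidths are equal, and the correlation may be arbitrarily weak. Stronger smoothness or moment conditions therefore cannot restore the general statement. Neither can reading (2) and (3) as moments of a first order approximation.

### 4.2 Adjusted equations

Both formulae can be recovered by changing the estimating function used in (1). There are two cases.

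**(a)** Suppose that $J(x)=\mathcal J(\theta(x))$ for a known, twice continuously differentiable matrix function $\mathcal J$, as in a smooth likelihood model. Put
$$\psi^*(y;t)=\mathcal J(t)^{-1}\psi(y;t).$$

**(b)** Suppose that $J$ is unknown but has $p+2$ continuous derivatives, and that (A4) holds with three derivatives in place of two. Add the entries of a $\kappa\times\kappa$ matrix $\Gamma$ as further parameters, each with bandwidth $h_1$, and put
$$\psi^*(y;t,\Gamma)=\begin{pmatrix}\Gamma^{-1}\psi(y;t)\\ \operatorname{vec}\{\Gamma-\dot\psi(y;t)\}\end{pmatrix}.$$
The true curves are now $(\theta(x),J(x))$.

**Theorem 3** *Assume (A1)–(A4), continuity of $V$, and either (a) or (b). No diagonal or triangular form of $J$ is required. With probability tending to one, system (1) with $\psi^*$ in place of $\psi$ has exactly one solution with $\|u\|\le r$. The resulting estimators satisfy (2) and (3) for $k=1,\dots,\kappa$, uniformly in $l$, with the matrix $V$ of the original function $\psi$.*

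**Proof.** In both cases $\psi^*$ has conditional mean zero at the true curves. It satisfies (A4) for a smaller $r_0$, because matrix inversion has bounded derivatives near the compact set $J([0,1])$.

Differentiating the inverse matrix in $\psi^*$ produces terms linear in $\psi$, and these have conditional mean zero. The information matrix of $\psi^*$ is therefore
$$I\quad\text{in case (a)},\qquad \begin{pmatrix}I&0\\ *&I\end{pmatrix}\quad\text{in case (b)}.$$
At the true curves, the first $\kappa$ components of $\psi^*$ equal $J^{-1}\psi$, whose conditional covariance is $V$. Theorem 1 applies to each of these components. □

**Remark 3.** In Example 2, adjustment (a) gives $\psi^*=t-y$, so each response is smoothed separately.

## 5 Discussion

In a parametric model, multiplying the estimating equations by a nonsingular matrix leaves their solution unchanged. The backfitting system (1) lacks this invariance, because it pairs equation $k$ with curve $k$. Under our conditions, the formulae of CA hold for a diagonal information matrix, and they can fail otherwise.

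The practical conclusion of CA, that the bandwidths can be chosen curve by curve, remains valid to first order for orthogonal models and for the adjusted equations. We have not studied data-driven bandwidths or convergence of the backfitting iteration from arbitrary starting values. Nor have we examined the results of CA on additive models.
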